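# Hierarchical parameter estimation with nonlinear measurements: when dynamic consensus on data is enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hierarchical estimator averages features of the agents' data by dynamic consensus and recovers the parameters locally from the result. For linear regressions, the number of consensus channels is independent of the number $N$ of agents. We determine which nonlinear models share this property. We consider identifiable analytic models $y=f(u,\theta)$ with scalar output, private inputs and $n\ge2$ parameters, and continuous memoryless features. Locally in $(u,\theta)$, a bounded number of channels suffices if and only if the model can be rewritten as a nondegenerate implicit linear regression $a(u,y)^\top b(\theta)=0$. If this is possible near every point, cooperative excitation yields global exponential convergence. If it is impossible on an open set, at least $N-2n-1$ channels are needed, whatever the local estimator. The model $\theta_1+\theta_2\sigma(\theta_3u+\theta_4)$ admits such a rewriting somewhere exactly when $\sigma$ is algebraic. Finally, for small analytic perturbations of linear regression at a fixed small excitation level, accuracy $\varepsilon$ uniformly in $N$ takes order $\log^{n-1}(1/\varepsilon)$ channels in the worst case.

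## 1. Introduction

This work concerns the estimation of constant parameters from nonlinear measurements distributed over a network. Examples include locating a source, fitting a saturation curve, and identifying a decay rate with biased sensors. Each agent knows its own input, such as its position or operating point, and generally cannot identify the parameters alone.

Two distributed architectures are common. In *consensus+innovations* methods, agents exchange estimates and correct them with local data (Kar et al., 2012). In *hierarchical* methods, agents average functions of their data, and a separate block computes the estimate. For linear models, this idea appears in Xiao et al. (2005) and Olfati-Saber (2005). Méndez-Castillo et al. (2026) developed it using Dynamic Average Consensus (DAC; Kia et al., 2019) and proved exponential convergence under cooperative persistence of excitation (cPE; Chen et al., 2014). Their consensus block has a dimension independent of the network size and receives no feedback from the estimator. They leave nonlinear measurement models as future work.

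Several sufficient conditions are available in the nonlinear case. The separably estimable models of Kar et al. (2012) allow the parameter to be recovered from a network-wide mean through a known map. That map depends on the sensing models of all agents, so it is unavailable when inputs are private. Likelihood consensus (Hlinka et al., 2012) permits private sensing models. It is exact when the log-likelihood has a finite basis expansion, and otherwise uses an approximate one. In centralized identification, Ljung and Glad (1994) transform identifiable differential-algebraic models into linear regressions by differentiating the signals. These results do not tell when a hierarchical estimator cannot exist.

The closest converse is the Darmois–Koopman–Pitman theorem, which ties sufficient statistics of bounded dimension to exponential families (Koopman, 1936; Barndorff-Nielsen and Pedersen, 1968). It requires the entire likelihood to be preserved. Recovering the true parameter from noiseless data is a much weaker demand, and it leads to a larger class of models. Similarly, Wagstaff et al. (2019) show that sums of continuous features need dimension $N$ to represent *all* continuous symmetric functions, which does not settle a given estimation problem.

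Our contributions, for analytic models with scalar output and $n\ge2$ parameters, are the following.

- For identifiable models and continuous memoryless features, we give a local necessary and sufficient condition for hierarchical estimation with a bounded number of channels. When it fails on an open set, the number must grow at least linearly with $N$ (Theorems 1 and 2, Corollary 1).
- We decide the condition for every analytic response curve with unknown bias, gain, scale and shift (Theorem 3).
- We determine, up to constants, the worst-case number of channels needed for approximate estimation near the linear model (Theorem 4).

**Notation.** The Euclidean norm is $\|\cdot\|$, the all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th canonical vector. A box is a product of bounded intervals with nonempty interior. The orthogonal projector onto a subspace $E$ is $P_E$. A field of subspaces has the regularity of its projector. The $L^2$ Sobolev space of order $s$ is $H^s$.

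## 2. Problem statement and preliminaries

Consider $N$ agents on a connected undirected graph $\mathcal G$, with neighbor sets $\mathcal N_i$, Laplacian $L$ and algebraic connectivity $\lambda_{\mathcal G}$. Agent $i$ knows a piecewise continuous input $u_i(t)\in U$ and the scalar measurement

$$
y_i(t)=f(u_i(t),\theta),\qquad \theta\in\Theta. \tag{1}
$$

Here $U\subset\mathbb R^d$ and $\Theta\subset\mathbb R^n$ are compact boxes, $n\ge2$, and $f$ is real analytic near $U\times\Theta$. All agents know $f$.

**Assumption 1.** For all distinct $\theta,\vartheta\in\Theta$ and all $v\ne0$, neither $f(\cdot,\theta)-f(\cdot,\vartheta)$ nor $v^\top\nabla_\theta f(\cdot,\theta)$ vanishes identically on $U$.

This is global and first-order identifiability. By analyticity, it passes to smaller boxes.

**Definition 1.** The inputs are *cPE with level* $\alpha>0$ if there is $T>0$ such that, for all $t\ge0$ and $\theta,\vartheta\in\Theta$,

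$$
\frac1{NT}\sum_{i=1}^N\int_t^{t+T}|f(u_i(\tau),\theta)-f(u_i(\tau),\vartheta)|^2\,d\tau\ \ge\ \alpha\|\theta-\vartheta\|^2. \tag{2}
$$

For $f=u^\top\theta$, this is the usual cPE condition.

### 2.1 Hierarchical estimators

A hierarchical estimator with $m$ *channels* consists of continuous feature maps $\Psi_i:U\times\mathbb R\to\mathbb R^m$, a gain $k>0$, and the following blocks.

**Dynamic Average Consensus:**

$$
\dot x_i=k\sum_{j\in\mathcal N_i}(\hat\psi_i-\hat\psi_j),\qquad \sum_{i=1}^Nx_i(0)=0. \tag{3a}
$$

**Consensus output:**

$$
\hat\psi_i=\psi_i-x_i,\qquad \psi_i=\Psi_i(u_i,y_i). \tag{3b}
$$

**Local parameter estimation:** $\hat\theta_i(t)$ is an arbitrary function of $t$ and of the history of $(u_i,y_i,\hat\psi_i)$ on $[0,t]$.

All these choices may depend on the agent and the graph. The estimator is *consistent* if $\hat\theta_i(t)\to\theta$ for every agent, parameter, cPE input and initial state allowed in (3a).

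For $f=u^\top\theta$, the choice $\Psi_i=(uu^\top,uy)$ gives the consensus block of Méndez-Castillo et al. (2026). It has $n(n+3)/2$ distinct channels.

## 3. Exact hierarchical estimation

The following property decides whether this construction has a nonlinear counterpart.

**Definition 2.** The model is *implicitly linear* at $(u^0,\theta^0)$ if, for some $r$, there are $\mathbb R^r$-valued $C^1$ maps $a$ and $b$, defined near $z^0=(u^0,f(u^0,\theta^0))$ and $\theta^0$, such that

$$
a(u,f(u,\theta))^\top b(\theta)=0\ \text{ near }(u^0,\theta^0),\qquad \partial_ya(z^0)^\top b(\theta^0)\ne0. \tag{4}
$$

The set of such points is open. The second condition makes $a(u,y)^\top b(\theta)=0$ locally equivalent to $y=f(u,\theta)$. The proofs of the following results are collected in Appendix A.

**Theorem 1.** Let Assumption 1 hold, and suppose that some nonempty open subset of $U\times\Theta$ contains no point of implicit linearity. Let $\Psi_1,\dots,\Psi_N$ be continuous feature maps with

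$$
m\le N-2n-2.
$$

Then, for every agent $i_0$, there are parameters $\theta\ne\tilde\theta$ and constant cPE inputs $(u_i)$ and $(\tilde u_i)$ whose respective measurements satisfy

$$
(u_{i_0},y_{i_0})=(\tilde u_{i_0},\tilde y_{i_0}),\qquad \sum_i\Psi_i(u_i,y_i)=\sum_i\Psi_i(\tilde u_i,\tilde y_i). \tag{5}
$$

Consequently, on every connected graph, a consistent hierarchical estimator needs at least $N-2n-1$ channels. On the complete graph, this remains true if only the initialization $x_i(0)=0$ is considered.

**Remark 1.** For constant inputs, the linear order is sharp. Assigning $d+1$ channels to each agent delivers all the raw data. Some regularity of the features is also necessary, since otherwise agents could write their data in disjoint digit positions of one real number.

For the converse, we use a common feature map $\Psi$ and the local estimator

$$
\Omega_i(t)=\frac2t\int_{t/2}^t\hat\psi_i(\tau)\,d\tau,\qquad \hat\theta_i(t)\in\arg\min_{\vartheta\in\Theta}\ \Omega_i(t)^\top\ell(\vartheta). \tag{6}
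$$

We also allow additive measurement noise, assumed measurable and bounded in absolute value by $\bar\eta\le1$.

**Theorem 2.** Suppose that $f$ is implicitly linear at every point of $U\times\Theta$. There are $m$, $M_0$ and continuous $\mathbb R^m$-valued maps $\Psi,\ell$, depending only on $(f,U,\Theta)$, with the following property. For every $N$, connected graph, gain $k>0$, admissible initial state and cPE input with level $\alpha$, there is $M$ such that (3) and (6) give

$$
\|\hat\theta_i(t)-\theta\|\le M\exp(-k\lambda_{\mathcal G}t/4)+\frac{M_0\,\bar\eta}{\sqrt\alpha}\qquad\text{for all }i\text{ and }t>0.
$$

**Corollary 1.** Under Assumption 1, the following are equivalent.

1. On some sub-box of $U\times\Theta$, one fixed number of channels permits consistent hierarchical estimation on all connected graphs.
2. On some sub-box and for some connected graph with $N$ agents, a consistent hierarchical estimator has at most $N-2n-2$ channels.
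3. The model is implicitly linear at some interior point of $U\times\Theta$.

Definition 2 allows arbitrary transformations of the data, so failing to find one proves little. The next result settles the question for a standard family. A function $\sigma$ is *algebraic* if a nonzero polynomial in two variables vanishes on its graph.

**Theorem 3.** Let $\sigma$ be nonconstant and real analytic on an open interval $J$. Consider

$$
f(u,\theta)=\theta_1+\theta_2\,\sigma(\theta_3u+\theta_4) \tag{7}
$$

on the set where $\theta_2\theta_3\ne0$ and $\theta_3u+\theta_4\in J$. If $\sigma$ is algebraic, then $f$ is implicitly linear on a dense open subset. Otherwise, it is implicitly linear at no point.

## 4. Approximate hierarchical estimation

We now allow an error $\varepsilon$ and ask for a single design that serves networks of all sizes.

Fix $\alpha>0$. Let $m_f(\varepsilon)$ be the least $m$ for which there are a map $\Psi:U\times\mathbb R\to\mathbb R^m$ and a continuous decoder $\Delta:\mathbb R^m\to\mathbb R^n$ such that

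$$
\Big\|\Delta\Big(\frac1N\sum_{i=1}^N\Psi(u_i,f(u_i,\theta))\Big)-\theta\Big\|\le\varepsilon \tag{8}
$$

for all $N$, all $\theta\in\Theta$ and all constant cPE inputs with level $\alpha$. The argument of $\Delta$ is the steady-state DAC output. No regularity of $\Psi$ is required here.

Take $U=[0,2]^{n-1}\times[1,2]$ and $\Theta=[0,2]^n$. Let $\mathcal F_\rho$ consist of the models

$$
f(u,\theta)=u^\top\theta+g(u,\theta),
$$

where $g$ is real for real arguments, and is holomorphic with $|g|\le\rho$ on

$$
\mathcal O=\{(u,\theta)\in\mathbb C^{2n}:\operatorname{dist}_\infty(u,U)<1/2,\ \|\theta\|_\infty<20n\}.
$$

**Theorem 4.** Let $n\ge2$, $0<\rho\le1/(200n)$ and $0<\alpha\le10^{-5}n^{-2}$. There are $c,C>0$, depending only on $(n,\rho,\alpha)$, such that for all sufficiently small $\varepsilon$,

$$
c\log^{n-1}(1/\varepsilon)\ \le\ \sup_{f\in\mathcal F_\rho}m_f(\varepsilon)\ \le\ C\log^{n-1}(1/\varepsilon).
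$$

**Remark 2.** The features and decoder may be tailored to $f$, and the model attaining the lower bound may depend on $\varepsilon$. The upper bound uses polynomial coefficients, as in likelihood consensus, after eliminating one parameter. The lower bound shows that no other features improve the worst-case order.

## 5. Discussion

The cost in Theorem 4 is caused by the absence of feedback from the estimator. If feedback is allowed, a first averaging round can locate $\theta$ to a fixed accuracy. Each subsequent projected Gauss–Newton step needs $n(n+3)/2$ averages. The residual is zero at $\theta$, and (2) bounds the averaged normal matrix below by $\alpha I$. The iteration therefore converges quadratically, uniformly in $N$ (Dennis and Schnabel, 1983, Section 10.2). On $\mathcal F_\rho$, feedback thus reduces the number of averaged scalars from order $\log^{n-1}(1/\varepsilon)$ to $O(\log\log(1/\varepsilon))$.

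Computing finitely many predetermined averages in succession does not have this effect. Stacking them gives one feature map, to which (5) and Theorem 4 apply.

The results have three limitations. Theorems 1 and 2 leave open the global problem when implicit linearity fails only on a nonempty nowhere dense set. The minimization in (6) may be nonconvex, and we make no claim about its computational cost. Finally, the lower bounds concern averaging of features and do not cover protocols that select and route individual measurements.

## 6. Examples

**Range measurements.** Let $y=\|u-\theta\|$, with $U$ and $\Theta$ disjoint. The relation

$$
y^2-\|u\|^2+2u^\top\theta-\|\theta\|^2=0
$$

satisfies (4), so Theorem 2 applies. In contrast, the log-likelihood under additive Gaussian noise has no finite basis expansion. Indeed, the functions $\theta\mapsto\|u-\theta\|$ are linearly independent, because their analytic continuations have distinct singularities. Thus identification can be possible with finitely many channels even when exact likelihood consensus is not.

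**An unknown sensor bias.** The model $y=\theta_2\exp(\theta_3u)$, with $\theta_2>0$, becomes linear after taking logarithms. Now add a common unknown bias:

$$
y=\theta_1+\theta_2\exp(\theta_3u),\qquad \theta_2\theta_3\ne0.
$$

A relation (4) for this model would give one for (7) with $\sigma=\exp$, by substituting $\theta_2\exp(\theta_4)$ for $\theta_2$. Theorem 3 excludes this. The bias raises the required number of channels from a constant to at least $N-7$.

**Logistic, Gaussian and sinusoidal responses.** For these choices of $\sigma$, model (7) satisfies Assumption 1 on boxes with $\theta_2,\theta_3>0$. For the sinusoid, the phase interval must be shorter than $2\pi$. Each model needs at least $N-9$ channels, however small the box.

## 7. Conclusion

For identifiable analytic models with scalar output, a consensus block of bounded dimension with continuous memoryless features suffices locally exactly when the model is implicitly linear. Common models, including biased exponentials and logistic curves, fail this condition and need a number of channels at least linear in the network size. For small analytic perturbations of linear regression, accepting an error $\varepsilon$ gives a worst-case cost of order $\log^{n-1}(1/\varepsilon)$. Vector measurements and the exceptional set in Section 5 remain open.

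## Appendix A. Proofs

Write $Z(u,\theta)=(u,f(u,\theta))$ and $\operatorname{pr}(u,\theta)=\theta$. Call $(u,\theta)$ *regular* if $\nabla_\theta f$ and some directional derivative of $\nabla_\theta f$ with respect to $u$ are linearly independent there. Near a regular point, $Z$ is a submersion and hence an open map.

Under Assumption 1, regular points form a dense open set. Otherwise, analyticity would make the relevant minors vanish identically. The direction of $\nabla_\theta f(\cdot,\theta)$ would then be locally constant wherever it is nonzero. Since $n\ge2$, some $v\ne0$ would be orthogonal to it on an open set, and hence on $U$.

Call an $\mathbb R^r$-valued map *full* if its values on every nonempty open subset span $\mathbb R^r$. We use two elementary facts.

- **(F1)** The span of a family of continuous vector fields has lower semicontinuous dimension. It is a continuous field on the open set where that dimension is largest.
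- **(F2)** Suppose that a field $E$ of constant dimension is spanned by $C^1$ vector fields whose first derivatives lie in $E$. Then $E$ is locally constant. Indeed, $(\partial P_E)P_E=0$, and symmetry together with $P_E^2=P_E$ gives $\partial P_E=0$.

### A.1 Auxiliary lemmas for Theorem 1

The first lemma is a variant of the $2n+1$ experiments theorem of Sontag (2002).

**Lemma 1.** Under Assumption 1, almost every tuple of $2n+1$ constant inputs is cPE.

*Proof.* Let $\Xi$ be the compact set of $\xi=(\theta,v,s)$ with $\|v\|=1$, $s\ge0$ and $\theta,\theta+sv\in\Theta$. It lies in a manifold of dimension $2n$. Put

$$
\Phi(u,\xi)=\int_0^1v^\top\nabla_\theta f(u,\theta+\tau sv)\,d\tau .
$$

For every $\xi\in\Xi$, this is a nonzero analytic function of $u$.

Suppose that $\Phi(u_j,\xi)=0$ for $j=1,\dots,2n+1$. Each zero has finite order, so there are multi-indices $\beta_j$ with

$$
\partial_u^{\beta_j}\Phi(u_j,\xi)=0,\qquad \nabla_u\partial_u^{\beta_j}\Phi(u_j,\xi)\ne0.
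$$

For fixed multi-indices, these conditions define a submanifold of dimension $(2n+1)d-1$. Its projection to $U^{2n+1}$ has measure zero. Outside countably many such projections, $\sum_j\Phi(u_j,\xi)^2$ has a positive minimum on $\Xi$. Multiplication by $s^2$ gives (2). ∎

**Lemma 2.** Every regular point has a neighborhood $B$ such that, for $\chi\in C_c^\infty(B)$, the operators

$$
\mathcal Rg(u,y)=\int g(\theta)\chi(u,\theta)\,\delta(y-f(u,\theta))\,d\theta,\qquad
\mathcal R^*h(\theta)=\int h(Z(u,\theta))\chi(u,\theta)\,du
$$

map $H^s$ to $H^{s+1/2}$ for every $s\ge0$. Here $\delta$ is the Dirac distribution.

*Proof.* We use the following classical result. A smooth, compactly supported averaging operator over plane curves with nonvanishing rotational curvature maps $L^2(\mathbb R^2)$ to $H^{1/2}(\mathbb R^2)$, as does its adjoint. The bounds are uniform over compact smooth families (Stein, 1993, Chapter XI, Section 3).

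By regularity, generic linear coordinates in $u$ and in $\theta$ give, on a small box,

$$
f_{\theta_1}\ne0,\qquad f_{\theta_1}f_{u_j\theta_l}-f_{\theta_l}f_{u_j\theta_1}\ne0\quad(1\le j\le d,\ 2\le l\le n).
$$

Freeze all variables except $(u_j,y)$ and $(\theta_1,\theta_l)$. Up to sign, the displayed determinant is the rotational curvature of the resulting planar operator.

Apply the planar estimate and integrate over the frozen variables, using Minkowski's inequality and compact support. For $L^2$ arguments, $\mathcal R$ gains half a derivative in each pair $(u_j,y)$, and $\mathcal R^*$ gains half a derivative in each pair $(\theta_1,\theta_l)$. These pairs cover all coordinates, which proves the case $s=0$.

For integer $s$, each derivative of order $s$ of $\mathcal R^*h$ is a sum of operators of the same form applied to derivatives of $h$ of order at most $s$. The same holds for $\mathcal R$ after solving $y=f(u,\theta)$ for $\theta_1$. Interpolation gives the remaining $s$. ∎

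The next lemma upgrades a continuous, possibly degenerate relation to one satisfying (4). Gaining regularity by integration is a standard idea for functional equations (Járai, 2005). Here it is applied to a maximal pair of subspace fields.

**Lemma 3.** Let $B$ be a nonempty open set of regular points. Let $a:Z(B)\to\mathbb R^r$ be continuous and full, and let $b:\operatorname{pr}(B)\to\mathbb R^r\setminus\{0\}$ be continuous. Suppose that $a(Z(u,\theta))^\top b(\theta)=0$ on $B$. Then, for every integer $\kappa\ge1$, relation (4) holds at some point of $B$ with $\mathbb R^r$-valued factors of class $C^\kappa$.

*Proof.* Consider triples $(B',E,F)$, where $B'\subset B$ is nonempty and open, and $E,F$ are continuous fields of subspaces of constant dimension on $Z(B')$ and $\operatorname{pr}(B')$. Call a triple admissible if

$$
a(z)\in E_z,\qquad F_\theta\ne\{0\},\qquad E_{Z(u,\theta)}\perp F_\theta\ \text{ on }B'.
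$$

The spans of $a$ and $b$ give such a triple where $a\ne0$. Choose one maximizing $\dim E+\dim F$. It remains maximal when $B'$ is shrunk, so we may assume that Lemma 2 applies on $B'$.

*Smoothness.* Suppose that $P_F\in H^s_{\rm loc}$, as holds for $s=0$. Take a nonzero $\chi\ge0$ in $C_c^\infty(B')$ and put $G=\mathcal RP_F$, entrywise. This matrix is continuous, positive semidefinite and of class $H^{s+1/2}$.

Its kernel at $z$ consists of the vectors orthogonal to every $F_\theta$ with $Z(u,\theta)=z$ and $\chi(u,\theta)>0$. Hence $E_z\subset\ker G(z)$ on $Z(\{\chi>0\})$. Let $O$ be the open part of that set where $G$ has its largest rank. Then

$$
\big(\{\chi>0\}\cap Z^{-1}(O),\ \ker G,\ F\big)
$$

is admissible. Maximality gives $E=\ker G$ on $O$.

Locally on $O$, the projector $P_E$ is the spectral projector of $G$ for a small disc around zero. It is therefore a smooth function of $G$. Bounded functions in $H^{s+1/2}_{\rm loc}$ are preserved by smooth composition (Bahouri et al., 2011, Theorem 2.87). Thus $P_E\in H^{s+1/2}_{\rm loc}$ after shrinking $B'$.

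The same argument with $\mathcal R^*P_E$ gives $P_F\in H^{s+1}_{\rm loc}$ after another shrinking. After finitely many steps, Sobolev embedding makes both projectors $C^\kappa$.

*Nondegeneracy.* Shrink $B'$ again so that $E$ has a $C^\kappa$ basis, arranged as the columns of a matrix $A(z)$. Then

$$
P_{F_\theta}A(u,f(u,\theta))=0.
$$

Suppose that $P_F\partial_yA$ also vanished throughout $B'$. Differentiating the display would give $P_F\partial_{u_j}A=0$ for all $j$. By (F1) and maximality, the columns of $A$ and of its first derivatives would span exactly $E$ on some open set. By (F2), $E$ would be locally constant there. Since $a$ is full, this forces $E=\mathbb R^r$, contradicting $F\ne\{0\}$.

At some point, a column of $A$ and a column of $P_F$ therefore satisfy (4). ∎

### A.2 Proof of Theorem 1

We use two published results.

- **Rado's theorem in defect form** (Rado, 1942; Perfect, 1969). For finitely many finite sets of vectors $(D_i)_{i\in A}$, the largest number of independent vectors that can be chosen from distinct sets is
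$$
\min_{A'\subset A}\Big(\dim\operatorname{span}\bigcup_{i\in A'}D_i+|A\setminus A'|\Big).
$$
- **Sums of continua** (Banakh et al., 2018, Theorem 4). If $s$ compact connected subsets of $\mathbb R^s$ have linearly independent chords, one from each set, then their Minkowski sum has nonempty interior.

*Step 1: one parameter value produces every feature direction.* Choose an open box $B=U'\times\Theta'$ of regular points containing no point of implicit linearity. Let $S_i$ be the span of the differences of values of $\Psi_i$ on $Z(B)$. Shrink $B$ to minimize $\sum_i\dim S_i$. Every sub-box then gives the same spaces $S_i$.

For $\theta\in\Theta'$, define

$$
S_{i,\theta}=\operatorname{span}\{\Psi_i(Z(u,\theta))-\Psi_i(Z(v,\theta)):u,v\in U'\}\subset S_i.
$$

The set where $S_{i,\theta}=S_i$ is open by (F1). We claim that it is dense.

Otherwise, (F1) gives a box $\Theta''$ on which $S_{i,\theta}$ is a continuous field of proper subspaces of $S_i$. After shrinking it, choose a continuous unit vector $w(\theta)\in S_i\cap S_{i,\theta}^\perp$. Fix $u_*\in U'$ and $z_*\in Z(B)$, and put

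$$
a(z)=\big(1,\ \Psi_i(z)-\Psi_i(z_*)\big),\qquad
b(\theta)=\big(-w(\theta)^\top[\Psi_i(Z(u_*,\theta))-\Psi_i(z_*)],\ w(\theta)\big).
$$

These maps take values in $\mathbb R\times S_i$ and satisfy $a(Z(u,\theta))^\top b(\theta)=0$ on $U'\times\Theta''$. The choice of $B$ makes $a$ full in that space. Lemma 3 yields a point of implicit linearity, a contradiction.

We can therefore fix $\theta^0\in\Theta'$ with $S_{i,\theta^0}=S_i$ for every $i$.

*Step 2: assigning roles to the agents.* Write $S_A=\sum_{i\in A}S_i$. Among sets of agents not containing $i_0$, choose $A$ maximizing $|A|-\dim S_A$, and let $s=\dim S_A$. Then

$$
|A|-s\ge N-1-m\ge2n+1.
$$

For every $A'\subset A$, maximality gives $\dim S_{A'}+|A\setminus A'|\ge s$.

Apply Rado's theorem to bases of the spaces $S_{i,\theta^0}$ consisting of chords. It gives $A_0\subset A$ with $|A_0|=s$, and inputs $u_i^\pm\in U'$, such that

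$$
\Psi_i(Z(u_i^+,\theta))-\Psi_i(Z(u_i^-,\theta)),\qquad i\in A_0, \tag{9}
$$

form a basis of $S_A$ at $\theta=\theta^0$. These vectors remain in $S_A$ and remain a basis for $\theta$ near $\theta^0$.

Assign the inputs as follows.

- Agents outside $A$, including $i_0$, receive a common input $u^0\in U'$.
- Agents in $A\setminus A_0$ receive fixed inputs in $U'$ that include a tuple from Lemma 1.
- Each agent in $A_0$ may use any input on the segment $[u_i^-,u_i^+]$.

All these configurations are cPE, because the second group supplies the excitation.

*Step 3: two parameters give the same sum.* Let $\Sigma$ be the set of $\theta$ near $\theta^0$ satisfying $f(u^0,\theta)=f(u^0,\theta^0)$. It is a manifold of dimension $n-1\ge1$, so it is uncountable. Agents outside $A$ have the same data for all $\theta\in\Sigma$.

For $\theta\in\Sigma$, let $K_\theta$ be the set of feature sums obtained from the allowed configurations. All $K_\theta$ lie in one translate of $S_A$. By (9) and the theorem on sums of continua, each has nonempty interior in that translate. Uncountably many such sets cannot be pairwise disjoint. If $s=0$, they all equal the same point. This proves (5).

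*Step 4: the estimator cannot distinguish them.* Let $\bar\psi$ be the common average in the two scenarios. On any connected graph, the initial state $x_i(0)=\psi_i-\bar\psi$ is admissible and gives $\hat\psi_i\equiv\bar\psi$. Agent $i_0$ sees identical signals in both scenarios, so its estimate cannot converge to both parameters.

On the complete graph, (3a) reads $\dot x_i=kN(\psi_i-x_i-\bar\psi)$. With zero initialization, the signals of agent $i_0$ again coincide. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Construction of the features.* Let $Y=f(U\times\Theta)+[-1,1]$. Near every point of $(U\times Y)\times\Theta$, there is a finite sum of products of continuous functions of $(u,y)$ and of $\vartheta$ that lies between two positive multiples of $|y-f(u,\vartheta)|^2$. Where $y\ne f(u,\vartheta)$, take the constant $1$. Where $y=f(u,\vartheta)$, take $(a^\top b)^2$ and apply the mean value theorem in $y$ to (4).

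Choose finite continuous partitions of unity on $U\times Y$ and on $\Theta$, so fine that each product of supports lies in one of these neighborhoods. Multiply the local expressions by the corresponding products of cutoffs and add them. This gives continuous $\Psi,\ell$ and constants $c_1,c_2>0$ with

$$
c_1|y-f(u,\vartheta)|^2\le\Psi(u,y)^\top\ell(\vartheta)\le c_2|y-f(u,\vartheta)|^2. \tag{10}
$$

Extend $\Psi$ by projecting $y$ onto $Y$.

*Convergence.* Fix $\vartheta\in\Theta$. Put $\varrho=\|\vartheta-\theta\|$, $q_i=\psi_i^\top\ell(\vartheta)$ and $\xi_i=x_i^\top\ell(\vartheta)$. Below, $C$ is independent of $t$ and $\vartheta$. We have

$$
\dot\xi=kL(q-\xi),\qquad \mathbf 1^\top\xi=0,\qquad 0\le q_i\le C(\varrho^2+\bar\eta^2).
$$

Variation of constants on $\mathbf 1^\perp$ gives

$$
\|\xi(t)\|\le C\big(\exp(-k\lambda_{\mathcal G}t)+\varrho^2+\bar\eta^2\big).
$$

Let $\bar q$ be the average of the $q_i$, and let $L^\dagger$ be the pseudoinverse of $L$. Integrating $q-\xi=\bar q\mathbf 1+k^{-1}L^\dagger\dot\xi$ yields

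$$
\Big|\Omega_i(t)^\top\ell(\vartheta)-\frac2t\int_{t/2}^t\bar q\,d\tau\Big|
\le\frac Ct\big(\exp(-k\lambda_{\mathcal G}t/2)+\varrho^2+\bar\eta^2\big). \tag{11}
$$

For $t\ge2T$, the interval $[t/2,t]$ contains at least $t/(4T)$ nonoverlapping excitation windows. By (2) and (10), the time average in (11) is at least $c_1(\alpha\varrho^2/4-\bar\eta^2)$. For $\vartheta=\theta$, it is at most $c_2\bar\eta^2$.

Comparing a minimizer in (6) with $\theta$ therefore gives

$$
\Big(\frac{c_1\alpha}4-\frac Ct\Big)\|\hat\theta_i(t)-\theta\|^2
\le\Big(c_1+c_2+\frac{2C}t\Big)\bar\eta^2+\frac{2C}t\exp(-k\lambda_{\mathcal G}t/2).
$$

For large $t$, this proves the theorem with $M_0^2=8(2c_1+c_2)/c_1$. Since $\Theta$ is bounded, increasing $M$ covers the remaining times.

In Corollary 1, statement 1 implies statement 2 by taking $N$ large. Theorem 1, applied to the sub-box, shows that 2 implies 3. Theorem 2, applied to a small box around a point of implicit linearity, shows that 3 implies 1. ∎

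### A.4 Proof of Theorem 3

Suppose that $\sigma$ is algebraic. Choose a nonzero polynomial $P(x,v)$ vanishing on its graph and of least degree in $v$. Then $P_v(x,\sigma(x))$ is a nonzero analytic function. The expression

$$
P\big(\theta_3u+\theta_4,\ (y-\theta_1)/\theta_2\big)
$$

is polynomial in $(u,y)$, with coefficients analytic in $\theta$. It gives (4) wherever $P_v\ne0$, which is a dense open set.

Conversely, suppose that (4) holds somewhere. Points with $\sigma'(\theta_3u+\theta_4)\ne0$ are regular and dense, so (4) holds on an open box $B$ of regular points.

*Step 1: a smooth full relation.* Shrink $B$ to minimize the dimension of the span of $a(Z(B))$, and project $b$ onto this span. Both conditions in (4) are preserved, and $a$ becomes full in that span. Apply Lemma 3 and repeat this reduction. We obtain a full map $a:Z(B)\to\mathbb R^r$ of class $C^r$ and a nowhere zero $b$ such that $a(Z(u,\theta))^\top b(\theta)=0$ on $B$.

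Let $V_j(z)$ be the span of the derivatives of $a$ of order at most $j$. On some open set, $V_0,\dots,V_{r-1}$ have constant dimensions and $\dim V_0=1$. If $V_{r-1}\ne\mathbb R^r$, then $V_j=V_{j+1}$ for some $j\le r-2$. By (F2), this proper subspace is locally constant, contradicting fullness.

Hence $V_{r-1}(z^0)=\mathbb R^r$ at some $z^0\in Z(B)$. Put the Taylor coefficient matrix of $a$ at $z^0$ in row echelon form, ordering monomials by degree. After this linear change of components, the lowest homogeneous Taylor terms $p_1,\dots,p_r$ are linearly independent and have degrees $d_l\le r-1$. This is the least-term construction of de Boor and Ron (1990). Taylor's theorem gives

$$
\epsilon^{-d_l}a_l(z^0+\epsilon\,\cdot)\longrightarrow p_l\quad\text{in }C^{r-1}_{\rm loc}\quad\text{as }\epsilon\to0. \tag{12}
$$

*Step 2: extending the relation to all scales.* For $z\in Z(B)$, $x\in J$ and $\lambda,\mu\in\mathbb R$, define

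$$
\gamma(\tau)=z+\big(\lambda\tau,\ \mu[\sigma(x+\tau)-\sigma(x)]\big),\qquad
W(z,x,\lambda,\mu)=\det\big[(a\circ\gamma)^{(j)}(0)\big]_{j=0}^{r-1}.
$$

For fixed $z$, the function $W$ is analytic in $x$ and polynomial in $(\lambda,\mu)$. The change of variables

$$
(u,\theta)\longmapsto(z,x,\lambda,\mu)=\big(Z(u,\theta),\ \theta_3u+\theta_4,\ 1/\theta_3,\ \theta_2\big)
$$

maps $B$ diffeomorphically onto an open set. On that set, $\gamma$ parametrizes the graph of $f(\cdot,\theta)$. The vector $b(\theta)$ annihilates every column of the determinant, so $W=0$.

For each $z\in Z(B)$, the function $W(z,\cdot)$ thus vanishes on a nonempty open set. It therefore vanishes on all of $J\times\mathbb R^2$.

*Step 3: passing to the limit.* Fix $x\in J$, and take $z=z^0+\epsilon(x,\sigma(x))$ and $\lambda=\mu=\epsilon$, with $\epsilon$ small. Step 2 shows that the functions

$$
x\longmapsto\epsilon^{-d_l}a_l\big(z^0+\epsilon(x,\sigma(x))\big),\qquad l=1,\dots,r,
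$$

have zero Wronskian at this $x$. By (12), the analytic functions $p_l(x,\sigma(x))$ have zero Wronskian throughout $J$, so they are linearly dependent. Since the polynomials $p_l$ are independent, a nonzero polynomial vanishes on the graph of $\sigma$. ∎

### A.5 Proof of Theorem 4

Write $\theta=(\theta',\theta_n)$ and $u=(u',u_n)$.

**Upper bound.** Let $z=(u,y)$, with $u\in U$ and $|y|\le4n+1$. For complex $\vartheta'$ with $\|\vartheta'\|_\infty<4$, the map

$$
s\longmapsto\frac{y-u'^\top\vartheta'-g(u,\vartheta',s)}{u_n}
$$

is a contraction of the disc $|s|\le12n$, by Cauchy's estimate. Its fixed point $h_z(\vartheta')$ is holomorphic, bounded by $12n$, and real for real arguments. For $\vartheta\in\Theta$, the mean value theorem gives

$$
|y-f(u,\vartheta)|\le3|\vartheta_n-h_z(\vartheta')|.
$$

For data $z_i$ generated by $\theta$, the function

$$
V(\vartheta)=\frac1N\sum_i(\vartheta_n-h_{z_i}(\vartheta'))^2
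$$

therefore satisfies $V(\theta)=0$ and $V(\vartheta)\ge\alpha\|\vartheta-\theta\|^2/9$.

Let $\Psi(z)$ list the Taylor coefficients at zero of $h_z$ and $h_z^2$ of total degree less than $D$. There are at most $2D^{n-1}$ of them. By Cauchy's estimate, their averages determine a polynomial $\hat V$ with

$$
|\hat V-V|\le\zeta:=C_n2^{-D}\quad\text{on }\Theta.
$$

Let $\Delta$ be the barycenter of the density on $\Theta$ proportional to $(\min_\Theta\hat V+\zeta-\hat V)_+$. It depends continuously on the averaged coefficients. On the support of this density, $V\le3\zeta$, so the error is at most $\sqrt{27\zeta/\alpha}$. Taking $D=O(\log(1/\varepsilon))$ proves the upper bound.

**Lower bound.** We encode arbitrary labels in a small perturbation of the linear model, and show that an accurate estimator predicts most of them. The counting method follows Alon et al. (1985, 2016). The grid is a variant of the point–line construction of Elekes (2002).

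*Step 1: a grid with many incidences.* Use data coordinates $u=t(p,1)$ and $y=tc$. Write $[j]=\{0,\dots,j-1\}$, and for an integer $D\ge1$ take

$$
p\in\frac{[16D]^{n-1}}{16D},\quad t\in1+\frac{[D]}D,\quad c\in\frac{[16nD]}{16D},\quad
\theta'\in\frac{[D]^{n-1}}D,\quad \theta_n\in\frac{[16D^2]}{16D^2}.
$$

There are $P=n16^nD^{n+1}$ data nodes and $Q=16D^{n+1}$ parameter nodes. Call a pair *incident* if $c=p^\top\theta'+\theta_n$. For each $(p,t,\theta')$, exactly $16D$ values of $\theta_n$ give an incidence. The number of incidences is therefore

$$
I=16^nD^{2n}.
$$

*Step 2: encoding labels.* Give each incidence a label $\omega\in\{0,1\}$. An incidence is determined by $(p,t,c,\theta')$. Tensor-product Lagrange interpolation gives a real polynomial $G(p,t,c,\theta')$ equal to the label at incidences and to zero at the other nodes of this product grid.

Consider $j+1$ nodes with spacing $h$, and a complex point within distance $R$ of all of them. The absolute values of the Lagrange basis polynomials at that point sum to at most

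$$
\frac{(2R/h)^j}{j!}\le\exp(2R/h).
$$

All spacings used by $G$ are at least $1/(16D)$. Hence $|G|\le\exp(C_1D)$ on the polydisc of radius $100n^2+2$, where $C_1$ depends only on $n$.

Put $\delta=(\rho/3)\exp(-C_1D)$. For $(u,\theta)\in\mathcal O$, we have $|p^\top\theta'+\theta_n|<100n^2$ and $1/2<|t|<5/2$. By Cauchy's estimate and contraction, the equation

$$
c=p^\top\theta'+\theta_n-\delta G(p,t,c,\theta')
$$

has a unique solution in $|c|\le100n^2+1$. It is holomorphic and real for real arguments, and $f=tc$ belongs to $\mathcal F_\rho$. In this model, a datum incident to $\theta$ with label $\omega$ is generated exactly by the parameter $\theta+\omega\delta e_n\in\Theta$.

*Step 3: excitation.* Fix a parameter node $\theta$ whose set $\mathcal Z_\theta$ of incident data is nonempty. Call a probability vector on $\mathcal Z_\theta$ *spread* if all its weights are at most $8/|\mathcal Z_\theta|$.

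Changing a coordinate $p_j$ by $1/16$ changes $p^\top\theta'$ by a multiple of $1/(16D)$. Thus, for each $j<n$, the set $\mathcal Z_\theta$ splits into rows of 16 nodes. Along a row, $p_j$ advances by $1/16$, while $t$ and the other coordinates of $p$ stay fixed.

Let $v$ be a unit vector. If $|v_j|\ge1/(2n)$ for some $j<n$, at most one node in each corresponding row has $|u^\top v|<1/(64n)$. Otherwise, $|v_n|>3/4$ and $|p^\top v'|<1/2$, so no node does. Every spread vector therefore satisfies

$$
\mathbb E\,(u^\top v)^2\ge\tfrac12(64n)^{-2}.
$$

By Cauchy's estimate, $g$ is $\rho$-Lipschitz in the parameter on $\Theta$. The weighted excitation level for $f$ is consequently at least

$$
\Big(\frac1{64\sqrt2\,n}-\rho\Big)^2>\alpha.
$$

Rational weights are realized by repeating agents. Since the last inequality is strict and $\Delta$ is continuous, (8) extends to every spread vector supported on a single label class.

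*Step 4: predicting the labels.* Suppose that $m_f(\varepsilon)\le m$ and $2\varepsilon<\delta$. For $\omega=0,1$, let $\mathcal M_\omega\subset\mathbb R^m$ be the set of feature means of spread vectors supported on label $\omega$. These sets are compact and convex. They are disjoint, since $\Delta$ maps them to within $\varepsilon$ of two parameters at distance $\delta$.

There is therefore an affine function $w_\theta$ that is negative on $\mathcal M_0$ and positive on $\mathcal M_1$. If either set is empty, take a constant function. A small perturbation makes $w_\theta(\Psi(z))\ne0$ at every node.

Fewer than $|\mathcal Z_\theta|/8$ nodes of either label can have the wrong sign. Otherwise, the uniform distribution on those nodes would be spread and would contradict the separation. Summing over parameter nodes, the signs of $w_\theta(\Psi(z))$ predict all but at most $I/4$ labels.

*Step 5: counting.* The $I$ numbers $w_\theta(\Psi(z))$ are fixed polynomials of degree at most two in the feature values and the affine coefficients. They involve at most $\nu=(m+1)(P+Q)$ variables. Warren's theorem states that $I\ge\nu$ such polynomials have at most $(8\mathrm eI/\nu)^\nu$ strict sign patterns (Warren, 1968, Theorem 3).

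A Hamming ball of radius $I/4$ contains at most $2^{0.82I}$ labelings. If $m_f(\varepsilon)\le m$ for every $f\in\mathcal F_\rho$, all $2^I$ labelings must be covered. Thus either $\nu>I$ or

$$
\frac\nu I\log_2\frac{8\mathrm eI}\nu\ge0.18.
$$

In both cases, $\nu\ge c_0I$ for an absolute constant $c_0>0$. Hence

$$
m+1\ge\frac{c_0I}{P+Q}\ge\frac{c_0}{n+1}D^{n-1}.
$$

The largest $D$ with $(\rho/3)\exp(-C_1D)>2\varepsilon$ has order $\log(1/\varepsilon)$, which proves the lower bound. ∎
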